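# AVERAGING THE LIKELIHOOD: A SHORT PROOF OF SEAM'S CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SEAM decides whether a time series shows no change, a change of noise levels, or a change of causal mechanisms. Its main theorem says that this decision is consistent. The hard case is a Gaussian vector autoregression without a change, where a spurious regime may occupy a bounded number of rows anywhere in the series. We give a shorter, self-contained proof of the whole theorem. The main step compares the maximized likelihood with an integral of the likelihood. For short regimes, one Gaussian integral replaces the original spectral estimates and parameter grids. For long regimes, an average over a ball replaces a moderate-deviation bound. The proof also gives more: the original dimension condition is not needed, and neither is one of the regularity conditions for detection.

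## 1 INTRODUCTION

A river gauge that obeys one law for decades will still have a few weeks in which its readings happen to follow a linear rule unusually closely. A model that gives those weeks their own regime estimates a small noise variance and gains a large likelihood. A criterion for detecting regimes must charge more than the best such accident earns.

SEAM (Anonymous, 2026) charges $\log N$ for each switch in a series of $N$ rows. Theorem 1 of that paper, which we call *the source*, shows that this charge suffices under a condition $S_\star<1$ on the dimension and lag order. It also shows that a permutation test holds its level, that separated mechanism changes are reported, and that an anchored reversal is separated. Most of the work lies in two tail bounds for the no-change case, the source's Lemmas 15 and 16.

We know of no other proof. Earlier results on penalized segmentation treat independent observations with a common variance (Yao, 1988), or segments whose lengths are proportional to $N$ (Davis & Yau, 2013; Davis et al., 2016; Larsen, 2026). Closer to our argument, Chambaz et al. (2009) and Ríos & Rodríguez (2008) count hidden states by comparing a maximized likelihood with a mixture, under heavier penalties (Appendix B).

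We also use the method of mixtures (Robbins, 1970). An average of likelihood ratios has mean one, however the lags depend on earlier rows. It remains to choose averages that lose little against the maximum.

**Contributions.**

- **A simpler proof under the null** (Section 4, Appendix A.2). Two moment bounds, each obtained by integrating over the parameter, control all labelings.
- **Fewer assumptions** (Section 4). The condition $S_\star<1$ disappears. This covers the cases of seven and eight variables with one lag, which the source excludes.
- **The remaining claims** (Appendices A.3–A.5). The level follows from one rank bound, and the anchor claim from uniqueness of a triangular factorization. Detection follows the source's argument, with a rescaling in place of its compactness assumption.

No result of the source is used as a lemma.

## 2 PROBLEM SETUP

**Model.** Row $t\in\{1,\dots,N\}$ consists of $x_t\in\mathbb R^d$ and its lags $u_t=(x_{t-1},\dots,x_{t-p})$. Put $w_t=(u_t,x_t)\in\mathbb R^k$, where $k=d(1+p)$. A row with label $z_t=r\in\{0,1\}$ satisfies

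$$x_t=B_r^\top x_t+A_r^\top u_t+\varepsilon_t. \tag{1}$$

A labeling $z$ is *admissible* if it has $J(z)\in\{1,\dots,8\}$ switches and each run has at least $5k$ rows. Its *groups* are $I_r=\{t:z_t=r\}$. The smaller group, of size $n(z)$, is the *minority*, and the other is the *majority*.

**Assumption 1** (Standing assumptions). The integers $d$ and $p\le4$ are fixed. There is one regime, or there are two with admissible labels. Each $B_r$ is supported on a directed acyclic graph (DAG). The innovation $\varepsilon_t$ is independent of the past. Its coordinates are independent and centered, with positive variances that depend on the regime.

**Candidates.** A *component* is a DAG together with a set of lagged regressors for each equation. The candidate family contains every DAG. It allows all lag sets if $d-1+dp\le16$, and lag sets of size at most two otherwise. A component is *correct* if it can represent the true conditional law.

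**What can change.** Let the true regimes have limiting shares $\pi_r>0$, second moments $\Gamma_r\succ0$ of $w_t$, and covariances $\Sigma_r$ of $x_t$ given $u_t$. Let $\mathscr H_0$ be the class of two-regime candidate models with common coefficients and free variances. The expected Gaussian log-likelihood per row of the true model is

$$L_\star=-\tfrac12\sum_r\pi_r\log\det(2\pi e\Sigma_r).$$

Its supremum over $\mathscr H_0$, at the true labels, is $L_0$. Its supremum over one-regime models is $L_1\le L_0$. Put $\Delta=L_\star-L_1$ and $\kappa=L_\star-L_0$.

**Identifiability.** Fix an order $\sigma$ of the variables and a sign matrix $D=\mathrm{diag}(\pm1)$, called a *gauge*. Regress the $j$th variable on its predecessors, using the covariance $\Sigma_0$ for $r=0$ and $D\Sigma_1D$ for $r=1$. Let $b_{rj}$ be the coefficient vector, $\omega_{rj}$ the residual variance and $C_{rj}$ the covariance of the predecessors. The source's covariance gap is

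$$\kappa_{\rm cov}=\min_{\sigma,D}\ \frac12\sum_{j=2}^d\ \inf_b\ \sum_{r}\pi_r\log\Big(1+\frac{(b-b_{rj})^\top C_{rj}(b-b_{rj})}{\omega_{rj}}\Big). \tag{2}$$

A variable is *isolated* in regime $r$ if its row of $\Sigma_r$ vanishes off the diagonal. An *isolated anchor* is a variable that is isolated in exactly one regime.

## 3 SEAM

**The score.** A *description* $M$ assigns a candidate component to each regime. It declares each equation *shared* (common coefficients and variance), *graded* (common coefficients only) or *regime-specific*. Its score is

$$Q(z,M)=\hat\ell(z,M)-\sum_{\text{parameters }\vartheta}\tfrac12\log n_\vartheta-J(z)\log N-\mathrm{code}(M). \tag{3}$$

Here $\hat\ell$ is the maximized Gaussian log-likelihood given the lags, and $n_\vartheta$ counts the rows that use $\vartheta$. The term $\mathrm{code}(M)$ is nonnegative and bounded.

The search accepts only improvements, so its two-regime score $Q_2$ is at least that of each retained initialization. The statistic is $T=Q_2-Q_1$, where $Q_1$ is the fitted one-regime score. We write $Q_1^\star$ for the best one-regime score.

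**The test.** Set $T_0=T$, and let $T_1,\dots,T_R$ be the statistics of $R$ surrogate series. Let $V_s=\#\{1\le i\le s:T_i\ge T_0\}$, and let $\tau$ be the first $s$ at which $V_s$ reaches a fixed $h\ge1$. The p-value of Besag & Clifford (1991) is

$$\hat p=\begin{cases}h/\tau&\text{if }V_R\ge h,\\ (1+V_R)/(R+1)&\text{otherwise.}\end{cases} \tag{4}$$

In the *row-permutation version*, the surrogates are independent uniform reorderings of the observations. One fixed measurable function computes all the $T_i$.

**Decision and report.** If $T\le0$ or $\hat p>\alpha$, the answer is no change. Otherwise SEAM refits a description at an admissible labeling, now allowing sharing up to a gauge, and obtains a score $Q_{\rm rep}$. The answer is a mechanism change if this fit has a coefficient that differs between the regimes in the original coordinates. If it has none, the answer is a scale change.

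## 4 THEORY

Theorem 1 is the source's theorem without its dimension condition. For the Gaussian null we keep the conventions of the source's Appendix A.8. The series is stationary, descriptions use the identity gauge as $T$ does, and $Q_1\ge Q_1^\star-o_p(\log N)$, which an exact fit satisfies. Detection uses the following conditions.

**Assumption 2** (Conditions for detection).

- *(a) Within-run laws.* Fix any candidate component and parameter. Uniformly over intervals $I$ inside a true run of regime $r$, the log-likelihood of $I$ equals $|I|$ times its per-row expectation under $\Gamma_r$, up to $o_p(N)$.
- *(b) Small groups.* Let $\hat\ell_I$ be the maximized log-likelihood of the unrestricted Gaussian regression of $x_t$ on $u_t$ over $I$. With $I$ ranging over groups of admissible labelings, for every $\eta>0$,
$$\lim_{\epsilon\downarrow0}\limsup_N\Pr\Big(\max_{|I|\le\epsilon N}|\hat\ell_I|>\eta N\Big)=0.$$
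- *(c) Initialization.* Some retained initialization scores at least $N(L_\star-\xi)-o_p(N)$, where $0\le\xi<\kappa$.
- *(d) Reporting.* $Q_{\rm rep}\ge Q_2-o_p(N)$.
- *(e) Surrogates.* $\max_{1\le i\le R}(T_i)_+=o_p(N)$ and $1/(R+1)\le\alpha$.

The source assumes all of these in its Appendix A.9. It also assumes a profile-regularity condition (C2) and an upper bound on $Q_1$, which we do not need.

**Theorem 1** (Consistency of the report). *Suppose Assumption 1 holds. There is one regime in (i), and there are two in (ii) and (iii).*

- *(i)* No mechanism change. *Let the series be a stable Gaussian VAR($p$) with a correct candidate component. With probability tending to one, every two-regime description at every admissible labeling scores at most $Q_1-\frac15\log N$, and SEAM reports no change. For exchangeable rows of any law and every $N$, the row-permutation version reports a mechanism change with probability at most $\alpha$.*
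- *(ii)* Mechanism change. *If $\kappa>0$ and Assumption 2 holds, then $T\ge N(\Delta-\xi)-o_p(N)$, and the probability of reporting a mechanism change tends to one.*
- *(iii)* When $\kappa>0$. *Always $\kappa\ge\kappa_{\rm cov}$. An isolated anchor implies $\kappa_{\rm cov}>0$, and the source's five-variable design has such an anchor. Some unanchored reversals have $\kappa=0$. If $\kappa=0$ and the innovations are Gaussian, the series has the law of a member of $\mathscr H_0$, so no method can tell the reversal from a scale change under one causal order.*

Part (i) rests on one bound that involves no graphs. Under the Gaussian null, define the *gain* $\Lambda(I)$ as $\hat\ell_I$ minus the true log-likelihood of the rows in $I$. It is nonnegative. It is also subadditive over disjoint sets, because separate fits do at least as well as a common one. Put $\Lambda_z=\Lambda(I_0)+\Lambda(I_1)$.

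**Proposition 2** (Uniform bound on the gain). *For a stationary stable Gaussian VAR($p$), with probability tending to one, all admissible labelings satisfy*

$$\Lambda_z\le\big(J(z)-\tfrac14\big)\log N+\tfrac12\log n(z). \tag{5}$$

The score pays $J(z)\log N$ for the switches and $\frac12\log n(z)$ for a minority variance, so (5) leaves a margin of $\frac14\log N$. Proofs are in Appendix A.

## 5 COMPARISON OF THE PROOFS

Table 1: **What each proof uses.**

| Step | Source | This paper |
|---|---|---|
| Short regimes | Spectral density and Mahler measure; sphere nets with tuned eigenvalue thresholds; angular and radial parameter grids; a discretization estimate | One Gaussian integral; one sphere net, on $2k$ consecutive rows |
| Long regimes | Quadratic expansion with a sharp constant; exact score covariance; directional tails; a sphere net | An average over a ball, with crude constants |
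| Minority sizes | Three ranges | Two ranges |
| Dimension | $S_\star<1$, tabulated | No condition |
| Permutation level | Two ranges of $\alpha$; random tie-breaking; monotonicity | One rank bound |
| Detection | Assumed localization and deletion properties | A rescaling |
| Anchor | Matrix-norm estimates | Uniqueness of a factorization |

Several steps are the source's, and we reprove them. Under the null, these are the precision coordinates, the mean-one likelihood ratios, and the accounting of charges that turns a bound on the gain into a bound on the score. In parts (ii) and (iii), they are the assignment of fitted to true regimes, the final comparison of scores, the inequality $\kappa\ge\kappa_{\rm cov}$ and the two-variable example.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The null result remains Gaussian and asymptotic. For the screened search that SEAM uses when $d\ge10$, we do not verify the condition on $Q_1$. Part (ii) keeps the source's assumptions on the search and the surrogates. The source's appendix also gives an explicit lower bound on the anchored gap. That bound is not part of its Theorem 1, and our argument gives positivity only.

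**Conclusion.** Integrating over the parameter removes the need to discretize it or to estimate the tails of the score. The resulting proof is shorter and holds in every fixed dimension.

## AI USE STATEMENT

An AI model developed and wrote this paper. The proofs have not been machine-checked.

## A PROOFS

Constants $c,C>0$ may depend on $d$, $p$ and the true law, and may change from line to line.

### A.1 The likelihood

Represent equation $j$ of a component by the vector $\theta_j$ for which $\theta_j^\top w_t$ is its standardized residual. The entry of $\theta_j$ at $x_{t,j}$ is the inverse standard deviation $a_j>0$. Let $\varphi$ be the standard normal density. By acyclicity,

$$f_\theta(x_t\mid u_t)=\prod_j|a_j|\,\varphi(\theta_j^\top w_t)$$

is a probability density in $x_t$, and it remains one if some $a_j$ are negative. For a set $I$ of $n$ rows, put $H_I=\sum_{t\in I}w_tw_t^\top$. The log-likelihood of $I$ is

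$$\ell_I(\theta)=n\,q(\theta;H_I/n),\qquad q(\theta;S)=\sum_j\big(\log a_j-\tfrac12\theta_j^\top S\theta_j-\tfrac12\log2\pi\big). \tag{6}$$

For $S\succ0$, the maximizer of $q(\cdot\,;S)$ within a component is the least-squares fit, which is a smooth function of $S$. The maximum is $-\frac12\sum_j\log(2\pi e\,v_j)$, where the $v_j$ are the residual variances.

The *saturated* component regresses $x_{t,j}$ on $u_t,x_{t,1},\dots,x_{t,j-1}$. It represents every Gaussian regression of $x_t$ on $u_t$, so its maximized log-likelihood is $\hat\ell_I$.

### A.2 Null consistency (Theorem 1(i), first clause)

Let $\Gamma=\mathbb E\,w_tw_t^\top\succ0$, and let $\theta^0$ be the true parameter in the saturated component. On a set $I$ of $n$ rows, a component $F$ gains $n\,g_F(H_I/n)$ over the truth, where

$$g_F(S)=\max_{\theta\in F}q(\theta;S)-q(\theta^0;S).$$

This function is smooth. The value $-g_F(\Gamma)$ is the expected Kullback–Leibler divergence from the truth to the best member of $F$. Hence $g_F(\Gamma)=0$ if $F$ is correct, and $g_F(\Gamma)<0$ otherwise.

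**A typical event.** Let $\mathcal G$ be the event that $\|H_I-|I|\Gamma\|\le|I|^{1/2}\log^2N$ for all intervals $I$.

Each entry of $|I|^{-1/2}(H_I-|I|\Gamma)$ is a centered Gaussian quadratic form $Y=\sum_i\lambda_i(\zeta_i^2-1)$, with independent standard normal $\zeta_i$. Its variance $2\sum_i\lambda_i^2$ is at most $C$, by the Gaussian fourth-moment formula and the geometric decay of the autocovariances. Since $\log\mathbb Ee^{\lambda(\zeta^2-1)}\le2\lambda^2$ for $|\lambda|\le\frac14$, we get $\mathbb Ee^{\pm cY}\le C$. Thus $\Pr(\mathcal G^c)\le CN^2e^{-c\log^2N}\to0$.

A row is an interval, and a group is a union of at most five intervals. So on $\mathcal G$, for large $N$,

$$\max_t\|w_t\|\le2\log N,\qquad \big\|H_I-|I|\Gamma\big\|\le5|I|^{1/2}\log^2N\quad\text{for every group }I. \tag{7}$$

**Two moment bounds.** Their proofs close this subsection.

**Lemma 3** (Short intervals). *For every interval $I$ of $n\ge5k$ rows and every $K\ge1$,*

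$$\mathbb E\big[e^{3\Lambda(I)/5};\ \max_{t\in I}\|w_t\|\le K\big]\le(nK)^C.$$

**Lemma 4** (Large groups). *For large $N$ and every admissible $z$ with $n(z)\ge\log^5N$,*

$$\mathbb E\big[e^{\Lambda_z};\,\mathcal G\big]\le(\log N)^C.$$

**Proof of Proposition 2.** *Large minorities, $n(z)\ge\log^5N$.* The first label, the first $J-1$ switches and $|I_0|$ determine the last switch. So at most $4N^{J-1}$ labelings have $J$ switches and a minority of a given size. By Lemma 4,

$$\mathbb E\Big[\sum_{z:\,n(z)\ge\log^5N}\frac{e^{\Lambda_z}}{N^{J(z)}\sqrt{n(z)}};\ \mathcal G\Big]\le(\log N)^C\sum_{n\le N}\frac{32}{N\sqrt n}=N^{-1/2+o(1)}.$$

By Markov's inequality, with probability tending to one every term of the first sum is at most $N^{-1/4}$. This is (5).

*Small minorities, $n(z)<\log^5N$.* Give an interval the weight $b=1$ if it touches an end of the series, and $b=2$ otherwise. The weights of the minority's runs add up to $J(z)$.

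At most $N^{b-1+o(1)}$ intervals have weight $b$ and length in $[5k,\log^5N)$. For each of them, (7), Lemma 3 and Markov's inequality give

$$\Pr\big(\Lambda(I)>(b-0.3)\log N,\ \mathcal G\big)\le N^{-0.6(b-0.3)+o(1)}.$$

The union bound is $N^{-0.42+o(1)}$ for $b=1$ and $N^{-0.02+o(1)}$ for $b=2$. By subadditivity, with probability tending to one every small minority gains at most $(J(z)-0.3)\log N$.

On $\mathcal G$, the corresponding majority $I$ satisfies

$$\|H_I-|I|\Gamma\|\le\|H_{\{1,\dots,N\}}-N\Gamma\|+5\log^{4.5}N=O_p(\sqrt N),$$

uniformly in $z$. For the saturated component, $g$ is smooth, nonnegative and zero at $\Gamma$, so $g(S)\le C\|S-\Gamma\|^2$ near $\Gamma$. The majority therefore gains $O_p(1)$ uniformly, and (5) follows. □

**Proof of the first clause.** Work on $\mathcal G$ and the event (5). Let $\ell_0$ be the true log-likelihood of all rows, and let $D_0$ be the least number of parameters of a correct candidate. Then

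$$Q_1^\star\ge\ell_0-\tfrac{D_0}2\log N-C. \tag{8}$$

We claim that $Q(z,M)\le Q_1^\star-\frac14\log N+C$ for all $(z,M)$. There are three cases.

- *All equations are shared.* The fit is a one-regime fit that also pays at least $\log N$ for switches.
- *The majority's component $F$ is incorrect.* Since $g_F(\Gamma)<0$ and there are finitely many components, (7) shows that the majority gains at most $-cN$. The minority gains at most $9\log N$ by (5). Now use (8).
- *Otherwise.* The majority has at least $D_0$ parameters, each used by at least $N/2$ rows, and the minority has a variance of its own. Hence
$$Q(z,M)\le\ell_0+\Lambda_z-\tfrac{D_0}2\log\tfrac N2-\tfrac12\log n(z)-J(z)\log N,$$
and (5) and (8) give the claim.

Since $Q_1\ge Q_1^\star-o_p(\log N)$, the clause follows. □

**Lag order.** SEAM selects $p\in\{1,\dots,4\}$ by the Schwarz criterion. For a stationary stable Gaussian VAR of order at most four, this criterion returns the smallest correct order in that range with probability tending to one (Lütkepohl, 2005, Section 4.3). A correct candidate remains available when the vanishing lags are dropped, so the proof applies at that order.

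**Proof of Lemma 3.** By stationarity, take $I=\{1,\dots,n\}$. Put $X=(x_{1-p},\dots,x_n)$ and $\nu=n-2k\ge3n/5$. Let $H$ and $H'$ be the Gram matrices of all $n$ rows and of the first $2k$ rows. Let $H_j$ and $H'_j$ be their leading blocks of size $dp+j$. Step 2 shows, in particular, that these matrices are invertible almost everywhere.

*Step 1: one integral, computed in two ways.* Let each $\theta_j$ of the saturated component range over all of $\mathbb R^{dp+j}$, and define

$$Z(X)=\int\exp\Big(-\tfrac12\sum_j\theta_j^\top H_j'\theta_j\Big)\prod_{t=2k+1}^nf_\theta(x_t\mid u_t)\,d\theta.$$

Integrating out $x_n,\dots,x_{2k+1}$ in turn removes the densities. By Tonelli's theorem,

$$\int Z\,dx_{2k+1}\cdots dx_n=c_0\prod_j(\det H'_j)^{-1/2},\qquad c_0=\prod_j(2\pi)^{(dp+j)/2}. \tag{9}$$

The integrand of $Z$ also equals $\prod_j(2\pi)^{-\nu/2}|a_j|^\nu e^{-\theta_j^\top H_j\theta_j/2}$. Under $N(0,H_j^{-1})$, the last coordinate $a_j$ has variance $1/(nv_j)$, where $v_j$ is the fitted residual variance. With $\zeta$ standard normal, this gives

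$$Z=c_0\prod_j(\det H_j)^{-1/2}\,(2\pi nv_j)^{-\nu/2}\;\mathbb E|\zeta|^\nu .$$

By Stirling's formula, $\mathbb E|\zeta|^\nu\ge c(\nu/e)^{\nu/2}\ge ce^{-k}(n/e)^{\nu/2}$. On the cube $\|X\|_\infty\le K$, Hadamard's inequality gives $\det H_j\le(nK^2)^k$. So on that cube

$$e^{\nu\hat\ell_I/n}=\prod_j(2\pi e\,v_j)^{-\nu/2}\le(nK)^CZ. \tag{10}$$

The density of $X$ is at most $Ce^{\ell_I(\theta^0)}$, because $u_1$ has a bounded density. Also $\ell_I(\theta^0)\le Cn$ and $\Lambda(I)\ge0$. Hence $e^{3\Lambda(I)/5}$ times this density is at most

$$Ce^{\nu\Lambda(I)/n+\ell_I(\theta^0)}=Ce^{\nu\hat\ell_I/n+2k\ell_I(\theta^0)/n}\le Ce^{\nu\hat\ell_I/n}.$$

By (9) and (10), the expectation in the lemma is at most

$$(nK)^C\int_{[-K,K]^{d(2k+p)}}\prod_j(\det H'_j)^{-1/2}\,dx_{1-p}\cdots dx_{2k}.$$

By homogeneity, this integral is a fixed power of $K$ times its value at $K=1$. For $K=1$ we have $\det H'\le C\det H'_j$. It therefore suffices to show that $\mathbb E(\det H')^{-d/2}<\infty$ when the $x_{t,i}$ are independent and uniform on $[-1,1]$.

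*Step 2: one variable at a time.* Let $y_i=(x_{t,i})_{1-p\le t\le2k}$. Variable $i$ contributes the $2k\times(p+1)$ block $W(y_i)=(x_{t-l,i})_{1\le t\le2k,\;0\le l\le p}$ to the data matrix. Let $P_i$ project onto the orthogonal complement of the columns of the earlier blocks. It depends only on $y_1,\dots,y_{i-1}$, and its rank is at least $2k-(d-1)(p+1)=k+p+1$. Let $s_i$ be the least singular value of $P_iW(y_i)$. Block Gram–Schmidt gives

$$\det H'=\prod_i\det\big(W(y_i)^\top P_iW(y_i)\big)\ge\prod_is_i^{2(p+1)},\qquad\text{so}\qquad(\det H')^{-d/2}\le\prod_is_i^{-k}.$$

For a unit vector $v\in\mathbb R^{p+1}$, the linear map $y\mapsto W(y)v$ is onto $\mathbb R^{2k}$, because the rows of its matrix are successive shifts of one nonzero vector. By compactness of the sphere, for standard normal $y$ the covariance of $W(y)v$ has eigenvalues at least $c$, uniformly in $v$. The uniform density on the cube is at most a constant times the normal density. Therefore, given the earlier variables,

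$$\Pr\big(\|P_iW(y_i)v\|\le\epsilon\big)\le C\epsilon^{k+p+1}.$$

For $\epsilon\le1$, take an $\epsilon$-net of the unit sphere of $\mathbb R^{p+1}$ with at most $C\epsilon^{-p}$ points. Since $\|W(y_i)\|\le C$, the event $s_i\le\epsilon$ forces $\|P_iW(y_i)v\|\le C\epsilon$ at some net point. Its conditional probability is thus at most $C\epsilon^{k+1}$, and so $\mathbb E[s_i^{-k}\mid y_1,\dots,y_{i-1}]\le C$. Integrating out $y_d,\dots,y_1$ in turn finishes the proof. □

**Proof of Lemma 4.** Work on $\mathcal G$, and let $I$ be a group of $n\ge\log^5N$ rows. By (7) and smoothness, its saturated maximizer $\hat\theta$ lies within $Cn^{-1/2}\log^2N$ of $\theta^0$. So the ball of radius $n^{-1/2}$ about $\hat\theta$ lies in a deterministic ball $\mathcal B_n$ about $\theta^0$, of radius $Cn^{-1/2}\log^2N=o(1)$. The small ball fills a fraction at least $(\log N)^{-C}$ of $\mathcal B_n$.

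By (6), the Hessian of $\ell_I$ has norm at most $Cn$ on $\mathcal B_n$. The gradient vanishes at $\hat\theta$, so $\ell_I\ge\hat\ell_I-C$ on the small ball. Hence

$$e^{\Lambda(I)}\le\frac{(\log N)^C}{\operatorname{vol}\mathcal B_n}\int_{\mathcal B_n}e^{\ell_I(\theta)-\ell_I(\theta^0)}\,d\theta.$$

Multiply these bounds for the two groups. For fixed parameters $\theta^{(0)},\theta^{(1)}$, the integrand is

$$\prod_{t=1}^N\frac{f_{\theta^{(z_t)}}(x_t\mid u_t)}{f_{\theta^0}(x_t\mid u_t)}.$$

This is a ratio of two densities of the series given $u_1$, with the true one in the denominator, so it has mean one. Tonelli's theorem gives the lemma. □

### A.3 Validity of the row-permutation test (Theorem 1(i), second clause)

Let $X$ be the data, let $\sigma_1,\dots,\sigma_R$ be the reorderings, and let $\rho$ be a further independent uniform permutation. Replacing $X$ by $X\circ\rho$ preserves its law, and $\rho,\rho\sigma_1,\dots,\rho\sigma_R$ are independent and uniform. Hence $T_0,\dots,T_R$ are exchangeable.

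Since $\hat p>0$, we may take $\alpha>0$. Put $s=\min\{R+1,\lceil h/\alpha\rceil\}$. Then $\hat p\le\alpha$ implies $1+V_{s-1}\le\alpha s$:

- In the first branch of (4), $s=\lceil h/\alpha\rceil\le\tau$, so $1+V_{s-1}\le h\le\alpha s$.
- In the second, $1+V_{s-1}\le1+V_R\le\min\{h,\alpha(R+1)\}\le\alpha s$.

Call an index $i\in\{0,\dots,s-1\}$ *high* if at most $\alpha s$ of $T_0,\dots,T_{s-1}$ are at least $T_i$. Applying this definition to the high index with the smallest $T_i$ shows that at most $\alpha s$ indices are high, even with ties. By exchangeability, index $0$ is high with probability at most $\alpha$.

A mechanism report requires $\hat p\le\alpha$, which makes index $0$ high. Counting failed surrogate runs as exceedances, as the implementation does, only increases the counts and preserves this implication. □

### A.4 Detection and reporting (Theorem 1(ii))

*Step 1: moments.* Apply Assumption 2(a) at a parameter $\theta$ and again with $\theta_j$ doubled, and subtract. By (6), $\theta_j^\top(H_I-|I|\Gamma_r)\theta_j=o_p(N)$. Any two coordinates of $w_t$ occur together in some candidate equation, so finitely many such forms determine the matrix.

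Let $n_{rs}$ count the rows with true label $r$ and fitted label $s$. Summing over a bounded number of intervals gives, uniformly in $z$,

$$H_{I_s}=\sum_rn_{rs}\Gamma_r+o_p(N). \tag{11}$$

For $\eta>0$, formula (6) also shows that

$$S\succeq e^{-2\eta}S'\quad\Longrightarrow\quad q(\theta;S)\le q(e^{-\eta}\theta;S')+d\eta. \tag{12}$$

Rescaling $\theta$ changes no regression coefficient, so it preserves $\mathscr H_0$.

*Step 2: fits with common coefficients.* Fix $\eta>0$, and then a small $\epsilon\le\eta$. By (11), with probability tending to one, the whole sample and every group of at least $(1-\epsilon)N$ rows satisfy $H_I/|I|\succeq e^{-2\eta}\sum_r\pi_r\Gamma_r$. By (12), every candidate has log-likelihood at most $N(L_1+C\eta)$ on such a set. In particular, $Q_1\le NL_1+o_p(N)$.

By Assumption 2(b) and $L_1\le L_0$, every labeling with $n(z)\le\epsilon N$ then has log-likelihood at most $N(L_0+C\eta)$. This holds outside an event whose limiting probability vanishes with $\epsilon$.

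For the other labelings, (11) gives $H_{I_s}\succeq e^{-2\eta}\sum_rn_{rs}\Gamma_r$ for both $s$, with probability tending to one. Put $n_r=n_{r0}+n_{r1}$. By (12), every $(\theta^{(0)},\theta^{(1)})\in\mathscr H_0$ has log-likelihood at most

$$\sum_{r,s}n_{rs}\,q(e^{-\eta}\theta^{(s)};\Gamma_r)+Nd\eta\ \le\ \sum_rn_r\max_s\,q(e^{-\eta}\theta^{(s)};\Gamma_r)+Nd\eta.$$

The two maximizing parameters, equal or not, again form a member of $\mathscr H_0$. Since $q(\cdot\,;\Gamma_r)$ is bounded above and $n_r/N\to\pi_r$, the last sum is at most $NL_0+o(N)$, uniformly.

As $\eta$ is arbitrary and the charges are nonnegative, all fits in $\mathscr H_0$, at all admissible labelings, score at most $NL_0+o_p(N)$.

*Step 3: the report.* Assumption 2(c) gives $Q_2\ge N(L_\star-\xi)-o_p(N)$. Hence $T\ge N(\Delta-\xi)-o_p(N)$, where $\Delta-\xi\ge\kappa-\xi>0$. By (e), with probability tending to one $T$ is positive and exceeds every surrogate, so $\hat p=1/(R+1)\le\alpha$.

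By (d), $Q_{\rm rep}\ge NL_0+N(\kappa-\xi)-o_p(N)$. By Step 2, with probability tending to one the reported fit lies outside $\mathscr H_0$, so one of its coefficients differs between the regimes. □

### A.5 The mechanism gap (Theorem 1(iii))

*The lower bound.* Take a member of $\mathscr H_0$, a topological order $\sigma$ of its graph, and the identity gauge. Let $b$ be the common same-time coefficient vector of the $j$th equation, padded with zeros. Whatever the lag coefficients are, the mean squared residual in regime $r$ is at least its variance given $u_t$, which is

$$v_{rj}=\omega_{rj}+(b-b_{rj})^\top C_{rj}(b-b_{rj}).$$

So the expected log-likelihood is at most $-\frac12\sum_{r,j}\pi_r\log(2\pi e\,v_{rj})$. Since $\det\Sigma_r=\prod_j\omega_{rj}$, the value $L_\star$ is the same expression with $\omega_{rj}$ in place of $v_{rj}$. Subtracting gives $\kappa\ge\kappa_{\rm cov}$.

*Anchors.* Each infimum in (2) is attained, and it vanishes only if $b_{0j}=b_{1j}$. So if $\kappa_{\rm cov}=0$, then in some order and gauge

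$$\Sigma_0=U\Omega_0U^\top,\qquad D\Sigma_1D=U\Omega_1U^\top,$$

with positive diagonal $\Omega_r$ and the same unit lower triangular $U$.

A variable is isolated exactly when its row and column of $U$ vanish off the diagonal. One direction is immediate. For the other, factor the covariance of the remaining variables, insert the isolated one, and use uniqueness of the factorization. Signs do not affect isolation, so the two regimes have the same isolated variables. An isolated anchor therefore forces $\kappa_{\rm cov}>0$.

*The five-variable design.* Regime 0 has $a\to b\leftarrow c$, regime 1 has $b\to a\leftarrow d$, and both have $a\to e\leftarrow b$. The variable $c$ is isolated in regime 1. In regime 0, its conditional covariance with $b$ is its innovation variance times the nonzero coefficient of $c\to b$. So $c$ is an isolated anchor.

*A reversal with $\kappa=0$.* Take two variables without lag effects, with $0<|\beta|<1$ and innovation variances $(\omega_a,\omega_b)=(1-\beta^2,1)$. Let regime 0 be $a\to b$ and regime 1 be $b\to a$, both with slope $\beta$. Then

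$$\Sigma_1=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},$$

which also arises from $a\to b$ with slope $\beta$ and variances $(1,1-\beta^2)$. One member of $\mathscr H_0$ matches both covariances, so $\kappa=0$.

*Indistinguishability.* Within each component, $q(\cdot\,;\Gamma_r)$ has compact superlevel sets, and equality of coefficients is a closed constraint. So $L_0$ is attained. With Gaussian innovations, $\kappa$ is the average Kullback–Leibler divergence from the true conditional laws to those of a maximizer. If $\kappa=0$, these laws coincide. Every procedure then has the same output distribution under the reversal as under that member of $\mathscr H_0$. □

## B RELATED WORK IN MORE DETAIL

**Mixtures in order estimation.** Liu & Narayan (1994) and Chambaz et al. (2009) bound a maximized likelihood by a mixture in order to estimate the number of hidden states. Ríos & Rodríguez (2008) do this for scalar switching autoregressions, with variances confined to a compact interval. A fixed prior costs a power of the sample size, which SEAM's switch charge cannot absorb. Lemma 4 uses a prior that shrinks around the truth and costs only a power of $\log N$.

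**Improper priors and training samples.** Lemma 3 spends $2k$ rows to make an improper prior integrable. This is the training-sample device of objective Bayesian model choice (Berger & Pericchi, 1996). Wang & Ramdas (2023) study improper mixtures of likelihood ratios in sequential inference. Here the training rows are at most two fifths of a run, which gives the exponent $3/5$ in every dimension.

**Inverse Gram matrices.** Combining a small-ball bound with a net of the sphere is standard. Findley & Wei (2002) bound inverse moments of autoregressive Gram matrices in this way, and the source applies the method to each equation. Step 2 of Lemma 3 applies it to one variable at a time, conditionally on the earlier ones, so that $2k$ rows suffice.
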